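\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\renewcommand{\epsilon}{\varepsilon}

\title{A Short Proof of the Mutual Information Lower Bound\\ for Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Livni's theorem that accurate learning in $d$-dimensional stochastic convex optimization requires dimension-dependent information about the individual training examples. We give a half-page proof, whose ingredients are subadditivity of entropy, Pinsker's inequality for one bit, and the mean and variance of a Beta distribution. For excess risk $\epsilon$ and $m$ examples, the proof also improves the bound from $\tilde\Omega(d/(\epsilon^5m^6))$ to $d/(50\epsilon m)$, which is the optimal order for the quadratic loss in question.
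\end{abstract}

\section{Introduction}

A basic task of generalization theory is to explain how a model with many parameters can be learned from few examples. One candidate explanation is that a good learner retains little information about its data. Russo and Zou \cite{RZ} and Xu and Raginsky \cite{XR} made this idea quantitative, and Bu, Zou and Veeravalli \cite{BZV} refined it by treating the examples one at a time. If a learner maps an i.i.d.\ sample $S=(z_1,\dots,z_m)$ to a model $w_S$, and the loss takes values in $[-1,1]$, then
\begin{equation}\label{eq:upper}
\text{expected generalization gap}\;\le\;\frac1m\sum_{i=1}^m\sqrt{2I(w_S;z_i)}\;\le\;\sqrt{\frac{2I(w_S;S)}{m}} .
\end{equation}
The number of parameters does not appear in these bounds. Whether they escape the dimension depends, then, on how small the information terms can be for a learner that is also accurate.

\paragraph{The lower bound in stochastic convex optimization:}
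Stochastic convex optimization (SCO) is a natural test, since $O(1/\epsilon^2)$ examples suffice there for excess risk $\epsilon$ in every dimension $d$ \cite{SSSS}. Livni \cite{Livni} showed that Eq.~\eqref{eq:upper} fails this test. For every accurate learner there is an instance on which
\begin{equation}\label{eq:livni}
I(w_S;S)\;\ge\;\sum_{i=1}^m I(w_S;z_i)\;=\;\tilde\Omega\left(\frac{d}{\epsilon^5m^6}\right).
\end{equation}
His proof has several stages. A simpler argument, due to Feldman, Lyu and Talwar \cite{FLT}, rests on a sharp strong data processing inequality, and bounds the larger quantity $I(w_S;S)$ rather than the sum. So we ask:
\begin{center}
Is there an elementary reason why an accurate learner reveals its individual examples?
\end{center}
We show that the reason is shrinkage. Under a Beta prior, the posterior mean of a coin's bias is the sample mean, shrunk toward zero by a fixed factor. An observer who learns from $w_S$ that the bias is likely positive must therefore expect the examples to overshoot the bias. The overshoot is sampling noise, and by Pinsker's inequality predicting it requires information about the examples.

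\subsection{Related Work}

Limitations of mutual information bounds were found for threshold functions by Bassily et al.\ \cite{BMNSY} and by Livni and Moran \cite{LM}, and for gradient descent in SCO by Haghifam et al.\ \cite{HRTSRD}. Livni \cite{Livni} treated all SCO learners by importing the fingerprinting method from differential privacy \cite{BUV}. He starts from the fingerprinting lemma of Kamath et al.\ \cite{KLSU} and selects a set of good coordinates with the Paley--Zygmund inequality. He then normalizes each coordinate by its error, and uses a coupling to bound information from below by the fourth power of a correlation. We keep his loss function, his product distributions and his plan of passing from fingerprinting to information. The selection, the normalization and the coupling are not needed.

The closest work, and the simplest earlier argument that we know, is that of Feldman, Lyu and Talwar \cite{FLT}, which builds on \cite{FKL}. They prove the optimal bound $I(w_S;S)=\Omega(d/(\epsilon m))$ for estimating Boolean means with average squared error $\epsilon$. Their proof quotes the exact contraction coefficient of a Gaussian pair and the tensorization theorem for strong data processing inequalities. It transfers the result to Boolean data by thresholding, and then bounds the information about the parameter by showing that most of its signs are recovered. Our proof uses none of these four steps, and it gives the same order for the smaller quantity $\sum_iI(w_S;z_i)$ that appears in Eq.~\eqref{eq:livni}. The two quantities can be far apart: the coordinatewise product of $m\ge2$ independent uniform sign vectors carries $d$ bits about the sample and none about any one example.

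Both of our ingredients are known. Lemma~\ref{lem:beta} is a conditional form of the Beta fingerprinting identity of Steinke and Ullman \cite[Lemma 10]{SU}. They give conjugacy as the intuition, and prove the identity by differentiation and integration by parts. Here conjugacy is the whole proof. Narayanan \cite{Nar} also bases a fingerprinting argument on a conjugate prior. Lemma~\ref{lem:shift} is a standard use of Pinsker's inequality, as in the entropic proof of Chang's inequality \cite{IMR}, and a related bound on the conditional mean of a score appears in the PCA lower bound of \cite{FLT}. Our contribution is the observation that the two lemmas compose directly once both are written as expectations conditioned on the output.

Fingerprinting has also been used in SCO by Attias et al.\ \cite{ADHLR} to bound conditional mutual information and, with a Beta prior, by Voitovych et al.\ \cite{VHADLR} to trace examples. Yueksel \cite{Yue} combines the Beta identity with an inequality between correlation and information to bound the conditional mutual information of loss differences. The quantities in these three works are at most $m$, whereas the bound in Eq.~\eqref{eq:livni} grows without limit in $d$.

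\section{Setup and Main Results}

We follow the setup of \cite{Livni}. The parameter space $\W$ is the Euclidean unit ball of $\mathbb{R}^d$. A loss is a function $f:\W\times\Z\to\mathbb{R}$ that is convex and $1$-Lipschitz in its first argument. For a distribution $D$ over $\Z$, the risk and the excess risk of $w$ are
\[
L_D(w)=\E_{z\sim D}[f(w,z)],\qquad \Delta_D(w)=L_D(w)-\min_{u\in\W}L_D(u).
\]

\paragraph{Learnability}
An algorithm, possibly randomized, knows $f$ and maps a sample $S\sim D^m$ to $w_S\in\W$. It has sample complexity $m(\epsilon)$ if $\E[\Delta_D(w_S)]\le\epsilon$ for every loss, every $D$ and every $m\ge m(\epsilon)$.

\paragraph{Information Theory}
Logarithms are natural. If $X$ takes finitely many values and $W$ is any random variable, then
\[
I(W;X)=H(X)-H(X\mid W)=\E_W\left[D_{KL}(P_{X|W}\,\|\,P_X)\right].
\]
In particular, the output of the algorithm need not be discrete. We use two textbook facts. First, subadditivity of conditional entropy gives, for independent $X_1,\dots,X_n$,
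\begin{equation}\label{eq:super}
I(W;X_1,\dots,X_n)=\sum_jH(X_j)-H(X_1,\dots,X_n\mid W)\ge\sum_jI(W;X_j).
\end{equation}
Second, Pinsker's inequality states that two distributions on $\{\pm1\}$ with means $u$ and $v$ have KL divergence at least $(u-v)^2/2$.

\subsection{Main Result}

We use the quadratic loss of \cite{Livni}, scaled so that its gradient has norm at most $1$ on $\W$:
\begin{equation}\label{eq:loss}
f(w,z)=\tfrac14\big\|w-z/\sqrt d\big\|^2,\qquad z\in\Z=\{\pm1\}^d .
\end{equation}
If $D$ has mean $p$, then $p/\sqrt d\in\W$, and expanding the square gives
\begin{equation}\label{eq:excess}
\Delta_D(w)=\frac{1}{4d}\big\|\sqrt d\,w-p\big\|^2 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/40$, let $A$ be an algorithm with sample complexity $m(\epsilon)$, and let $m\ge m(\epsilon)$. For the convex, $1$-Lipschitz loss in Eq.~\eqref{eq:loss} there is a distribution $D$ such that, for $S\sim D^m$,
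\begin{equation}\label{eq:main}
I(w_S;S)\;\ge\;\sum_{i=1}^mI(w_S;z_i)\;\ge\;\frac{d}{50\,\epsilon m}\;\ge\;2\cdot10^{-6}\cdot\frac{d}{\epsilon^5m^5}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} contains the main theorem of \cite{Livni}, which is Eq.~\eqref{eq:livni} for $\epsilon<1/54$. It also contains the bound $I(w_S;S)=\tilde\Omega(d/(\epsilon m)^5)$, which has a separate proof in the appendix of that paper.

As in Livni's proof, $m$ is the actual sample size and $D$ is chosen after $m$. His statement writes $m(\epsilon)$ in the denominator, which is the case $m=m(\epsilon)$ above. Remark~\ref{rem:m} shows that no positive bound can hold uniformly over all larger $m$.

\section{Discussion}

The proof of Theorem~\ref{thm:main} does not depend on this section.

\paragraph{Tightness}
The order $d/(\epsilon m)$ is optimal for this loss. As noted in \cite{FLT}, it is attained by adding Gaussian noise to the sample mean. We include the calculation.

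\begin{proposition}\label{prop:upper}
For the loss in Eq.~\eqref{eq:loss} and $m\ge1/(2\epsilon)$, there is an algorithm that satisfies $\E[\Delta_D(w_S)]\le\epsilon$ and $I(w_S;S)\le d/(4\epsilon m)$ for every $D$.
\end{proposition}

\begin{proof}
Let $p$ be the mean of $D$ and $\bar z$ the sample mean, so that $\E\|\bar z-p\|^2\le d/m$. Draw $y\sim N(\bar z,\sigma^2I_d)$. Then
\begin{equation}\label{eq:gauss}
\E\|y-p\|^2\le d\Big(\frac1m+\sigma^2\Big),\qquad
I(y;S)\le\E\,D_{KL}\big(N(\bar z,\sigma^2I_d)\,\|\,N(p,\sigma^2I_d)\big)\le\frac{d}{2m\sigma^2}.
\end{equation}
Take $\sigma^2=2\epsilon$ and output the projection of $y/\sqrt d$ onto $\W$. The projection increases neither the distance to $p/\sqrt d$ nor the information, so the claim follows from Eq.~\eqref{eq:excess}.
\end{proof}

Thus, for $\epsilon\le1/40$ and $m\ge1/(2\epsilon)$, the minimax values of $I(w_S;S)$ and $\sum_iI(w_S;z_i)$ on this problem agree up to a constant.

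\paragraph{Algorithms with the minimax rate}
The quadratic loss is strongly convex, and so is easier to learn than a general Lipschitz loss. In Appendix~\ref{app:linear} we apply the same two lemmas to a linear loss, and find that both bounds in Eq.~\eqref{eq:upper} can be forced to be at least $\sqrt d/(8\epsilon m)$. For a learner with $\epsilon=O(1/\sqrt m)$, such as stochastic gradient descent, this is $\Omega(\sqrt{d/m})$. Up to logarithms, a covering argument already gives that rate for every algorithm \cite{SSSS}.

\section{Technical overview}

For $p\in[-1,1]^d$, let $D_p$ be the product distribution on $\{\pm1\}^d$ with mean $p$. Given $a>0$, consider the following experiment:
\begin{quote}
Draw $p(1),\dots,p(d)$ independently, with $\frac{1+p(t)}2\sim\mathrm{Beta}(\frac a2,\frac a2)$. Draw $S\sim D_p^m$, and run the algorithm to obtain $w=w_S$. Set $\hat p=\E[p\mid w]$.
\end{quote}
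Recall that $\mathrm{Beta}(\alpha,\beta)$ has density proportional to $x^{\alpha-1}(1-x)^{\beta-1}$ on $(0,1)$ and mean $\alpha/(\alpha+\beta)$. When $\alpha=\beta=a/2$, its variance is $1/(4(a+1))$. Hence $\E\|p\|^2=d/(a+1)$.

Accuracy will force $\hat p$ to be large. The first lemma says that an output that predicts $p$ also predicts the sampling noise $z_i-p$.

\begin{lemma}[Shrinkage, cf.\ \cite{SU}]\label{lem:beta}
In the experiment above,
\[
\E[p\mid S]=\frac1{m+a}\sum_{i=1}^mz_i
\qquad\text{and}\qquad
\sum_{i=1}^m\E[z_i-p\mid w]=a\,\hat p .
\]
\end{lemma}

The second lemma says that predicting the noise requires information.

\begin{lemma}\label{lem:shift}
Fix $p$, let $z\sim D_p$, and let $W$ be any random variable jointly distributed with $z$. Then
\[
I(W;z)\ge\tfrac12\,\E\big\|\E[z-p\mid W]\big\|^2 .
\]
\end{lemma}

\subsection{Proofs of Lemmas \ref{lem:beta} and \ref{lem:shift}}

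\begin{proof}[Proof of Lemma~\ref{lem:beta}]
Suppose that coordinate $t$ of the sample contains $n_+$ plus signs and $n_-$ minus signs. By Bayes' rule and independence of the coordinates, the posterior of $\frac{1+p(t)}2$ is $\mathrm{Beta}(\frac a2+n_+,\frac a2+n_-)$. So $\E[p(t)\mid S]=(n_+-n_-)/(m+a)$, which is the first identity. Given $S$, the output is independent of $p$, and therefore $\sum_iz_i=(m+a)\,\E[p\mid S,w]$. Take the expectation given $w$ and subtract $m\hat p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
By Eq.~\eqref{eq:super} and Pinsker's inequality,
\[
I(W;z)\ge\sum_{t=1}^dI(W;z(t))\ge\frac12\sum_{t=1}^d\E\Big[\big(\E[z(t)\mid W]-p(t)\big)^2\Big].\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Run the experiment with $a=\frac1{8\epsilon}-1$. Then $\E\|p\|^2=8\epsilon d$, and $a\ge\frac1{10\epsilon}$ because $\epsilon\le1/40$. The conditional expectation $\hat p$ is the orthogonal projection of $p$ onto the functions of $w$. So, by Eq.~\eqref{eq:excess} and the accuracy of $A$,
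\begin{equation}\label{eq:signal}
\E\|\hat p\|^2=\E\|p\|^2-\E\|p-\hat p\|^2\ge\E\|p\|^2-\E\|p-\sqrt d\,w\|^2\ge4\epsilon d .
\end{equation}
Write $I_p$ for mutual information when $p$ is fixed and $S\sim D_p^m$. Then
\begin{align*}
\E_p\sum_{i=1}^mI_p(w;z_i)
&\ge\frac12\sum_{i=1}^m\E\big\|\E[z_i-p\mid w,p]\big\|^2&&\text{Lemma~\ref{lem:shift}, for each $p$}\\
&\ge\frac12\sum_{i=1}^m\E\big\|\E[z_i-p\mid w]\big\|^2&&\text{Jensen}\\
&\ge\frac1{2m}\,\E\Big\|\sum_{i=1}^m\E[z_i-p\mid w]\Big\|^2&&\text{Cauchy--Schwarz}\\
&=\frac{a^2}{2m}\,\E\|\hat p\|^2\;\ge\;\frac{d}{50\,\epsilon m}.&&\text{Lemma~\ref{lem:beta} and Eq.~\eqref{eq:signal}}
\end{align*}
Some $p$ attains at least the average, and $D=D_p$ gives the middle inequality of Eq.~\eqref{eq:main}. The first inequality is Eq.~\eqref{eq:super}. The last is equivalent to $m\ge\frac1{10\epsilon}$. To see that this holds, note that $\hat p=\E[\,\E[p\mid S]\mid w]$, so Eq.~\eqref{eq:signal}, Jensen's inequality and Lemma~\ref{lem:beta} give
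\[
4\epsilon d\le\E\big\|\E[p\mid S]\big\|^2=\E\big\langle p,\E[p\mid S]\big\rangle=\frac{m}{m+a}\,\E\|p\|^2=\frac{m}{m+a}\,8\epsilon d .
\]
Hence $m\ge a\ge\frac1{10\epsilon}$. \qed

\begin{remark}[On the sample size]\label{rem:m}
Since $m(\epsilon)\ge\frac1{10\epsilon}$, Theorem~\ref{thm:main} gives $\Omega(d/(\epsilon^5m(\epsilon)^6))$ throughout the range $m(\epsilon)\le m\le m(\epsilon)^2$. Some upper limit on $m$ is necessary for such a statement, because a learner's information can tend to zero as $m$ grows.

To see this, fix $d$ and $\epsilon$, and subtract $f(0,z)$ from the loss so that $|f|\le1$. Let $\beta=m^{1/4}$, and let $N$ be a $(1/\beta)$-net of $\W$ of size at most $(3\beta)^d$. The exponential mechanism \cite{MT} outputs $w\in N$ with probability proportional to $\exp(-\frac\beta m\sum_if(w,z_i))$. Replacing one example changes each output probability by a factor of at most $e^{\eta}$, where $\eta=4\beta/m$. Any algorithm with this property has $I(w_S;S)\le m\eta^2/2$ on i.i.d.\ samples \cite{BS}, which here equals $8/\sqrt m$. The expected empirical risk of the mechanism is within $(1+\ln|N|)/\beta$ of the minimum over $\W$. By Eq.~\eqref{eq:upper}, its excess risk therefore tends to zero uniformly in $f$ and $D$. Now take any learner, and switch to this mechanism once $m$ is large enough. The value $m(\epsilon)$ remains valid, while $I(w_S;S)\to0$ for every $f$ and $D$.
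\end{remark}

\appendix

\section{A stronger bound for a linear loss}\label{app:linear}

A linear loss gains another factor of $1/\epsilon$. Using the triangle inequality in place of Cauchy--Schwarz, we can also bound the middle expression of Eq.~\eqref{eq:upper} itself.

\begin{theorem}\label{thm:linear}
Let $0<\epsilon\le1/4$, let $A$ have sample complexity $m(\epsilon)$, and let $m\ge m(\epsilon)$. For the loss $f(w,z)=-\langle w,z\rangle/\sqrt d$ on $\Z=\{\pm1\}^d$ there is a distribution $D$ such that
\[
\frac1m\sum_{i=1}^m\sqrt{2I(w_S;z_i)}\ge\frac{\sqrt d}{8\epsilon m}
\qquad\text{and}\qquad
\sum_{i=1}^mI(w_S;z_i)\ge\frac{d}{128\,\epsilon^2m}.
\]
\end{theorem}

\begin{proof}
Run the experiment with $a=1/(8\epsilon^2)\ge2$. Each $p(t)$ has density $c(1-x^2)^{a/2-1}$ on $(-1,1)$, for a normalizing constant $c$. Direct integration gives $\E|p(t)|=2c/a$. The density is at most $c$, so also
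\[
\E|p(t)|\ge\int_0^{1/(2c)}(1-2cx)\,dx=\frac1{4c}.
\]
Multiplying the two estimates gives $\E|p(t)|\ge1/\sqrt{2a}=2\epsilon$. Hence $\E\|p\|\ge\E\|p\|_1/\sqrt d\ge2\epsilon\sqrt d$.

For this loss, $\Delta_{D_p}(w)=(\|p\|-\langle w,p\rangle)/\sqrt d$. Since $\|w\|\le1$, accuracy yields
\[
\E\|\hat p\|\ge\E\langle w,\hat p\rangle=\E\langle w,p\rangle\ge\E\|p\|-\epsilon\sqrt d\ge\epsilon\sqrt d .
\]
By Lemma~\ref{lem:shift}, Jensen's inequality, the triangle inequality and Lemma~\ref{lem:beta},
\[
\E_p\sum_{i=1}^m\sqrt{2I_p(w;z_i)}
\ge\sum_{i=1}^m\E\big\|\E[z_i-p\mid w,p]\big\|
\ge\E\Big\|\sum_{i=1}^m\E[z_i-p\mid w]\Big\|
=a\,\E\|\hat p\|\ge\frac{\sqrt d}{8\epsilon}.
\]
Choosing a $p$ that attains at least the average proves the first claim. The second follows from it by Cauchy--Schwarz.
\end{proof}

Both bounds are tight for this loss, up to constants, when $m\ge8/\epsilon^2$. Take $\sigma^2=\epsilon^2/8$ in Eq.~\eqref{eq:gauss} and output $w_S=y/\|y\|$. Then
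\[
\|p\|-\langle w_S,p\rangle=\|p\|-\|y\|+\langle w_S,y-p\rangle\le2\|y-p\|,
\]
so $\E[\Delta_D(w_S)]\le\epsilon$, while $I(w_S;S)\le4d/(\epsilon^2m)$.

\end{document}
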